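\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}{\operatorname{avg}_i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for\\ Local Stochastic Factored Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the linear convergence bound of Kim, Toghani, Uribe, and Kyrillidis for Local Stochastic Factored Gradient Descent (Local SFGD). The proof follows the mean squared distance from the machines to one common optimal factor, a quantity that synchronization cannot increase. The original statement needs a correction: its hypotheses are contradictory as printed, and it is false if they are imposed only on a bounded region containing the iterates. We prove the printed inequality, with the printed constants, on the event that the machines remain in an explicit basin. The whole printed range of step sizes is covered, except for a cap when there are no local steps. Examples show that neither qualification can be removed. We also bound the probability of leaving the basin, and recover the sub-linear rate for diminishing step sizes.
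\end{abstract}

\section{Introduction}

Quantum state tomography estimates a density matrix from measurements. This matrix is positive semi-definite (PSD) and often has low rank, but its dimension is exponential in the number of qubits. Spreading the measurements over $M$ machines leads to the problem
\begin{equation}\label{eq:problem}
\min_{X\in\mathbb{R}^{d\times d}}\ f(X)=\frac1M\sum_{i=1}^M f_i(X)
\quad\text{subject to}\quad X\succeq0,\ \operatorname{rank}(X)\le r .
\end{equation}
Kim, Toghani, Uribe, and Kyrillidis \cite{kim} solve \eqref{eq:problem} with Local SFGD. Each machine runs stochastic gradient descent on a factor $U$ of $X=UU^\top$, and the factors are averaged at least once every $h$ steps. Their main result \cite[Theorem~2]{kim} says, in notation recalled below, that a good initialization and a step size $\eta<1/\alpha$ give
\begin{equation}\label{eq:printed}
\E\big[D^2(\hat U_{T+1},U^\star)\big]\le(1-\eta\alpha)^{T+1}D^2(\hat U_0,U^\star)
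+\eta\Big(\frac{(h-1)^2G^2}{\alpha}+\frac{\sigma^2}{M\alpha}\Big).
\end{equation}

The only earlier argument that we know is the one in \cite{kim}. It follows the averaged iterate, as in \cite{stich}. This creates cross terms between the gradients and the disagreement of the machines, which are absorbed by a descent lemma imported from \cite{bks}. The argument ends with $4(h-1)^2$ in place of $(h-1)^2$. It also uses convexity of $D^2(\cdot,U^\star)$, which fails: this function vanishes at $\pm U^\star$ but not at $0$.

Our starting point is that, for $h\ge2$, the last term of \eqref{eq:printed} is at least $\eta G^2/\alpha$. This is the error of a single machine, so it is enough to show that averaging does no harm. For $h=1$, the method is mini-batch descent. Our contributions are the following:
\begin{itemize}
\item We prove the bound \eqref{eq:printed}, without the extra factor $4$, for the runs that stay in a basin around the optimum. No lemma is imported. For $h\ge2$ there are no cross terms, the descent lemma needs no gradient-norm term, and every $\eta<1/\alpha$ is allowed.
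\item We show that the restriction to such runs is necessary, and so is a cap on $\eta$ when $h=1$. The printed theorem, which has neither, holds only vacuously (Remark~\ref{rem:vacuous}).
\item We bound the probability of leaving the basin. For small bounded noise and small steps it is zero, and \eqref{eq:printed} holds exactly as written.
\end{itemize}

Sections~\ref{sec:prelim} and~\ref{sec:algo} fix the notation and the algorithm. Section~\ref{sec:main} contains the complete convergence proofs. Section~\ref{sec:examples}, on which they do not depend, gives the counterexamples and the exit bound.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\avg$ for $\frac1M\sum_{i=1}^M$. If $\hat U=\avg U^i$, then every $V$ satisfies
\begin{equation}\label{eq:variance}
\avg\|U^i-V\|^2=\|\hat U-V\|^2+\avg\|U^i-\hat U\|^2 .
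\end{equation}

The setting is that of \cite{kim}. The data are homogeneous, so $f_i=f$, and $f(X)=f(X^\top)$. The minimizer $X^\star=U^\star U^{\star\top}$ of $f$ over the PSD cone has rank $r$, with $U^\star\in\mathbb{R}^{d\times r}$. Its nonzero eigenvalues are $\lambda_1\ge\dots\ge\lambda_r$. The factored objective is $g(U)=f(UU^\top)$. As in \cite{kim,bks}, a factor $2$ is absorbed into the step size, so that
\[
\nabla g(U):=\nabla f(UU^\top)U,\qquad \nabla g_i^j(U):=\nabla f_i^j(UU^\top)U,
\]
where $f_i^j$ is the loss of observation $j$ on machine $i$.

\section{Algorithms}\label{sec:algo}

\noindent\textbf{$\diamond$ Factored Gradient Descent.}
The iteration $U\mapsto U-\eta\nabla g(U)$ converges linearly near the optimum \cite{bks,tu,park}. From these works we take the identity \eqref{eq:identity} and the symmetry used in \eqref{eq:jensen}, and we rederive both. A basin radius of the same order as ours appears in \cite{park}.

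\smallskip
\noindent\textbf{$\diamond$ Local SGD.}
Our estimate \eqref{eq:drift} of the disagreement between machines is that of Stich \cite{stich}. For convex objectives, Woodworth et al.\ \cite[Theorem~2]{woodworth} showed that Local SGD inherits the guarantee of a single machine. We carry this idea over to the factored problem, whose solution set is not convex.

\smallskip
\noindent\textbf{$\diamond$ Local SFGD.}
All machines start from the same $U_0$; how it is computed plays no role here. At iteration $t$, machine $i$ draws a fresh, independent, uniform index $j$ and computes $g_t^i=\nabla g_i^j(U_t^i)$. Then
\[
U_{t+1}^i=\begin{cases}
\frac1M\sum_{k=1}^M(U_t^k-\eta_tg_t^k)&\text{if $t$ is a synchronization step},\\
U_t^i-\eta_tg_t^i&\text{otherwise}.
\end{cases}
\]
The schedule is fixed in advance, and any $h$ consecutive iterations include a synchronization step. We put $\hat U_t=\avg U_t^i$. The output is $\hat U_{T+1}$, but in the analysis we let the iteration continue past $T$.

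\section{The Convergence of Local SFGD}\label{sec:main}

\begin{assumption}\label{as:f}
There are $0<\mu\le L$ such that, for all $X,Y\succeq0$,
\begin{align}
f(Y)&\ge f(X)+\ip{\nabla f(X)}{Y-X}+\tfrac\mu2\|Y-X\|^2,\label{eq:sc}\\
\|\nabla f(X)-\nabla f(Y)\|&\le L\|X-Y\|.\label{eq:lip}
\end{align}
\end{assumption}

Integrating \eqref{eq:lip} along a segment gives, for $X,Y\succeq0$,
\begin{equation}\label{eq:smooth}
f(Y)\le f(X)+\ip{\nabla f(X)}{Y-X}+\tfrac L2\|Y-X\|^2 .
\end{equation}
We use the following constants, of which the first two are those of \cite{kim}:
\[
\kappa=\frac L\mu,\qquad \alpha=\frac{3\mu\lambda_r}{10},\qquad
\delta^2=\frac{\lambda_r}{75\kappa},\qquad \beta=L\lambda_1+\|\nabla f(X^\star)\|_2 .
\]

\begin{definition}[\cite{tu}]
Let $\mathcal V=\{U^\star R: R\in\mathbb{R}^{r\times r}\text{ orthogonal}\}$, and let $D(U,U^\star)=\min_{V\in\mathcal V}\|U-V\|$.
\end{definition}

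\begin{assumption}\label{as:noise}
For every $i$ and every $U$ with $D(U,U^\star)\le\delta$,
\[
\E_j\nabla g_i^j(U)=\nabla g(U),\qquad
\E_j\|\nabla g_i^j(U)-\nabla g(U)\|^2\le\sigma^2,\qquad
\E_j\|\nabla g_i^j(U)\|^2\le G^2 .
\]
\end{assumption}

\begin{remark}\label{rem:vacuous}
In \cite{kim}, Assumption~\ref{as:noise} carries no restriction on $U$, which forces $\|\nabla g\|\le G$ everywhere. But for $X=UU^\top$, \eqref{eq:sc} gives
\[
\ip{\nabla g(U)}{U}=\ip{\nabla f(X)}{X}\ge\ip{\nabla f(0)}{X}+\mu\|X\|^2,
\]
and the right side grows like $\|U\|^4$. So the printed hypotheses are contradictory; compare \cite{nguyen}. Formally, this already proves the printed theorem. Our aim is to prove its bound under hypotheses that can be met.
\end{remark}

Let $V_t\in\mathcal V$ be a point nearest to $\hat U_t$, and put
\[
\Delta_t^i=U_t^i-V_t,\qquad D_t=D(\hat U_t,U^\star),\qquad S_t=\avg\|U_t^i-\hat U_t\|^2 .
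\]
Our potential measures all the machines against the same optimal factor. By \eqref{eq:variance},
\[
\Phi_t:=\min_{V\in\mathcal V}\avg\|U_t^i-V\|^2=\avg\|\Delta_t^i\|^2=D_t^2+S_t .
\]
As is usual in the local analysis of stochastic methods \cite{mert,ko}, we keep track of whether the run has left the basin:
\[
I_t=\mathbf 1\big\{\|\Delta_l^i\|\le\delta\text{ for all $i$ and all $l\le t$}\big\}.
\]
This indicator is known at time $t$ and is non-increasing in $t$. The next lemma treats all the machines at once. It avoids the non-convexity of $D^2$ by linearizing before averaging.

\begin{lemma}\label{lem:descent}
Let Assumption~\ref{as:f} hold. Let $V\in\mathcal V$ be nearest to $\hat U=\avg U^i$, and suppose that each $\Delta^i=U^i-V$ has norm at most $\delta$. Then
\[
\avg 2\ip{\nabla g(U^i)}{\Delta^i}\ \ge\ 5\alpha D^2(\hat U,U^\star)-\tfrac\alpha3\avg\|\Delta^i\|^2 .
\]
\end{lemma}

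\begin{proof}
Fix a machine and drop its index. Put $X=UU^\top$, $E=X-X^\star$, $Z=\Delta\Delta^\top$, and $e=f(X)-f(X^\star)$. Expanding $U=V+\Delta$ gives
\begin{equation}\label{eq:identity}
U\Delta^\top+\Delta U^\top=E+Z,\qquad \Lambda(\Delta):=V\Delta^\top+\Delta V^\top=E-Z .
\end{equation}
By \eqref{eq:sc}, $\ip{\nabla f(X)}{E}\ge e+\frac\mu2\|E\|^2$. Since $X+4Z\succeq0$, optimality of $X^\star$ and \eqref{eq:smooth} give
\[
-e\le f(X+4Z)-f(X)\le4\ip{\nabla f(X)}{Z}+8L\|Z\|^2 .
\]
Together, these yield
\begin{equation}\label{eq:core}
2\ip{\nabla g(U)}{\Delta}=\ip{\nabla f(X)}{E+Z}\ge\tfrac34e+\tfrac\mu2\|E\|^2-2L\|Z\|^2 .
\end{equation}
Optimality also gives $\ip{\nabla f(X^\star)}{E}\ge0$, so $e\ge\frac\mu2\|E\|^2$ by \eqref{eq:sc}. From $\|E-Z\|^2\le\frac76\|E\|^2+7\|Z\|^2$ and $\|Z\|\le\delta\|\Delta\|$ we get
\begin{equation}\label{eq:linearize}
\|E\|^2\ge\tfrac67\|\Lambda(\Delta)\|^2-6\|Z\|^2,\qquad L\|Z\|^2\le\tfrac{\mu\lambda_r}{75}\|\Delta\|^2 .
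\end{equation}
Hence the right side of \eqref{eq:core} is at least
\[
\tfrac{7\mu}8\|E\|^2-2L\|Z\|^2\ \ge\ \tfrac{3\mu}4\|\Lambda(\Delta)\|^2-\tfrac{29}4L\|Z\|^2\ \ge\ \tfrac{3\mu}4\|\Lambda(\Delta)\|^2-\tfrac\alpha3\|\Delta\|^2 .
\]
Now average over the machines, and let $\hat\Delta=\hat U-V$. As $V$ is nearest to $\hat U$, we have $\ip{\hat\Delta}{V\Omega}=0$ for every skew-symmetric $\Omega$. Thus $V^\top\hat\Delta$ is symmetric. Since $\Lambda$ is linear,
\begin{equation}\label{eq:jensen}
\avg\|\Lambda(\Delta^i)\|^2\ge\|\Lambda(\hat\Delta)\|^2=2\|V\hat\Delta^\top\|^2+2\operatorname{Tr}\big((V^\top\hat\Delta)^2\big)\ge2\lambda_r\|\hat\Delta\|^2 .
\end{equation}
The claim follows because $\frac32\mu\lambda_r=5\alpha$.
\end{proof}

\begin{theorem}[Linear rate for a constant step size]\label{thm:main}
Let Assumptions~\ref{as:f} and~\ref{as:noise} hold, and let $\eta_t=\eta\in(0,1/\alpha)$. If $h=1$, assume also that $\eta\le1/(8\beta)$. Then, for every $T\ge0$,
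\begin{equation}\label{eq:main}
\E\big[I_{T+1}D^2(\hat U_{T+1},U^\star)\big]\le(1-\eta\alpha)^{T+1}D^2(\hat U_0,U^\star)
+\eta\Big(\frac{(h-1)^2G^2}{\alpha}+\frac{\sigma^2}{M\alpha}\Big).
\end{equation}
\end{theorem}

\begin{remark}
The indicator and the cap ask for less than the argument in \cite{kim} uses implicitly. That argument applies the descent lemma of \cite{bks} to every $U_t^i$, with one common rotation. The analysis in \cite{bks} assumes that the current point is within distance $\lambda_r^{3/2}/(100\kappa\lambda_1)<\delta$ of the optimum. It also fixes $1/\eta=16(L\|X_0\|_2+\|\nabla f(X_0)\|_2)$, where $X_0=U_0U_0^\top$. This step size obeys our cap, because $\|X_0-X^\star\|\le\lambda_1/4$ in the basin.

The initialization condition printed in \cite{kim} is $D_0^2\le\lambda_r/(100\kappa\lambda_1)$. It implies $I_0=1$ when $\lambda_1\ge3/4$, which includes all pure states. For smaller $\lambda_1$ it admits points outside our basin, about which \eqref{eq:main} says nothing. Some rescaling is unavoidable: if $r=1$ and $\lambda_1\le1/(100\kappa)$, the printed condition admits $U_0=0$, from which the algorithm never moves.
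\end{remark}

\begin{proof}
We first record two inequalities, valid for any $h$ and any step sizes. Averaging does not increase the mean squared distance to $V_t$. So, whether or not $t$ is a synchronization step,
\[
\Phi_{t+1}\le\avg\|U_{t+1}^i-V_t\|^2\le\avg\|\Delta_t^i-\eta_tg_t^i\|^2 .
\]
When $I_t=1$, expanding the square and applying Lemma~\ref{lem:descent} gives
\begin{equation}\label{eq:step}
\Phi_{t+1}\le\big(1-\tfrac{14}3\eta_t\alpha\big)D_t^2+\big(1+\tfrac13\eta_t\alpha\big)S_t+\eta_t^2\avg\|g_t^i\|^2+N_t,
\end{equation}
where $N_t=-2\eta_t\avg\ip{g_t^i-\nabla g(U_t^i)}{\Delta_t^i}$ has conditional mean zero. Next, the machines agreed at some time $t-k\ge0$ with $0\le k\le h-1$. Taking $V=\hat U_{t-k}$ in \eqref{eq:variance} and using the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:drift}
S_t\le\avg\Big\|\sum_{l=t-k}^{t-1}\eta_lg_l^i\Big\|^2\le k\sum_{l=t-k}^{t-1}\eta_l^2\avg\|g_l^i\|^2 .
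\end{equation}
Write $a_t=\E[I_tD_t^2]$.

\smallskip
\noindent\emph{Case $h\ge2$.} Put $B=\eta(h-1)^2G^2/\alpha$ and $y=\frac{14}3\eta\alpha$. Then $\eta^2G^2\le\eta\alpha B$, and \eqref{eq:drift} gives $\E[I_tS_t]\le\eta\alpha B$. Multiply \eqref{eq:step} by $I_t$ and take expectations. As $\eta\alpha<1$, the last three terms contribute at most $\frac73\eta\alpha B$, so
\begin{equation}\label{eq:rec}
0\le a_{t+1}\le(1-y)a_t+yB/2 .
\end{equation}
If $y\le1$, iterating gives $a_{T+1}\le(1-\eta\alpha)^{T+1}a_0+B/2$. If $y>1$, then \eqref{eq:rec} at $t=T$ gives $a_{T+1}\le yB/2$, and at $t=T+1$ it gives $(y-1)a_{T+1}\le yB/2$. Adding these yields $a_{T+1}\le B$. Either way, \eqref{eq:main} holds.

\smallskip
\noindent\emph{Case $h=1$.} Now the bound may not involve $G$, so we need an exact gradient step to contract.

\begin{lemma}\label{lem:contract}
Let $V\in\mathcal V$ be nearest to $U$, let $\Delta=U-V$ have norm at most $\delta$, and let $\eta\le1/(8\beta)$. Then $\|\Delta-\eta\nabla g(U)\|^2\le(1-\eta\alpha)\|\Delta\|^2$.
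\end{lemma}

To prove this, keep the notation of the proof of Lemma~\ref{lem:descent}, with one machine. Put $H=\nabla g(U)$ and $s=1/(6\beta)$. Since $\|E\|\le2\sqrt{\lambda_1}\,\delta+\delta^2\le\lambda_1/4$, \eqref{eq:lip} gives
\[
\|\nabla f(X)\|_2+\tfrac92L\|U\|_2^2\le\|\nabla f(X^\star)\|_2+\big(\tfrac14+\tfrac{45}8\big)L\lambda_1\le1/s .
\]
In particular $\|sH\|_2\le\|U\|_2$, so $Y=(U-sH)(U-sH)^\top$ satisfies $\|Y-X\|\le3s\|U\|_2\|H\|$. By \eqref{eq:smooth},
\[
-e\le f(Y)-f(X)\le-2s\|H\|^2+s^2\big(\|\nabla f(X)\|_2+\tfrac92L\|U\|_2^2\big)\|H\|^2\le-s\|H\|^2 .
\]
As $\eta\le\frac34s$, this gives $\eta\|H\|^2\le\frac34e$. Then \eqref{eq:core}--\eqref{eq:jensen} imply
\[
2\ip H\Delta-\eta\|H\|^2\ge\tfrac{3\mu}7\|\Lambda(\Delta)\|^2-5L\|Z\|^2\ge\big(\tfrac67-\tfrac1{15}\big)\mu\lambda_r\|\Delta\|^2\ge\alpha\|\Delta\|^2,
\]
which is Lemma~\ref{lem:contract}.

For $h=1$ the machines always agree. Thus $\hat U_{t+1}$ equals $\hat U_t-\eta\nabla g(\hat U_t)$ plus $\eta$ times a mean of $M$ conditionally independent centered errors. Lemma~\ref{lem:contract} gives $a_{t+1}\le(1-\eta\alpha)a_t+\eta^2\sigma^2/M$, and iterating proves \eqref{eq:main}.
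\end{proof}

The same two inequalities give the second result of \cite{kim}. Its statement there has $\alpha$ in the denominator, while its proof arrives at $\alpha^2$; we prove the latter. The case $h=1$ is false by Example~\ref{ex:step}.

\begin{theorem}[Sub-linear rate for diminishing step sizes]\label{thm:dim}
Let Assumptions~\ref{as:f} and~\ref{as:noise} hold, let $h\ge2$, and let $\eta_t=\frac2{\alpha(t+2)}$. With $C=4(h-1)^2G^2$, for every $T\ge0$,
\[
\E\big[I_{T+1}D^2(\hat U_{T+1},U^\star)\big]\le\frac{4C}{\alpha^2(T+3)} .
\]
\end{theorem}

\begin{proof}
Since $(l+2)^{-2}\le(l+\frac32)^{-1}-(l+\frac52)^{-1}$, for $k\le t$ we have
\[
\sum_{l=t-k}^{t-1}\frac1{(l+2)^2}\le\frac k{(t-k+\frac32)(t+\frac32)}\le\frac k{t+2}.
\]
So \eqref{eq:drift} gives $\eta_t\alpha\,\E[I_tS_t]\le2\eta_t^2(h-1)^2G^2$. The first two terms on the right of \eqref{eq:step} sum to at most $(1-\eta_t\alpha)\Phi_t+\frac43\eta_t\alpha S_t$. Hence $\phi_t=\E[I_t\Phi_t]$ satisfies
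\[
\phi_{t+1}\le(1-\eta_t\alpha)\phi_t+\eta_t^2C=\frac t{t+2}\,\phi_t+\frac{4C}{\alpha^2(t+2)^2}.
\]
This gives $\phi_1\le C/\alpha^2$. Because $(t+1)(t+3)\le(t+2)^2$, induction gives $\phi_t\le\frac{4C}{\alpha^2(t+2)}$ for all $t\ge1$. Finally, $D_t^2\le\Phi_t$.
\end{proof}

\section{Counterexamples and Exit Bounds}\label{sec:examples}

We first show that neither the indicator nor the cap can be removed from Theorem~\ref{thm:main}. Both examples have $d=r=M=1$, $\kappa=1$, and $U^\star=1$. Both satisfy the initialization condition of \cite{kim}.

\begin{example}[The indicator is needed, however small the step]\label{ex:exit}
Fix $h\ge1$ and $\eta<1/(10h^2)$. Let $f(x)=\frac12(x-1)^2$ and $u_0=1$. Take $m\ge1/\eta$ observations, with $f^1(x)=x/\eta$ and $f^j=(mf-f^1)/(m-1)$ for $j\ge2$. Their mean is $f$.

Observation $1$ sends every $u$ to $0$, where the iterate then stays. The others send $u$ to $u+\gamma u(c-u^2)$, with $\gamma=\frac{\eta m}{m-1}\le\frac14$ and $c=1+\frac1{m\eta}\le2$. This map preserves $[1,\sqrt c\,]$, because $\gamma u(u+\sqrt c)\le1$ there. So the interval $|u|\le\sqrt2$ contains the basin and all the iterates.

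On this interval $|\nabla g(u)|^2\le2$, and the variance of the stochastic gradient is $u^2(1/\eta+1-u^2)^2/(m-1)$. For large $m$, the moment bounds therefore hold on the whole interval with $\sigma^2=1$ and $G^2=3$. The right side of \eqref{eq:printed} is at most $10h^2\eta<1$. The left side is at least $1-(1-1/m)^{T+1}$, which tends to $1$.
\end{example}

\begin{example}[The cap is needed when $h=1$]\label{ex:step}
Let $f(x)=\frac\mu2(x-1)^2$, with exact gradients and $u_0=1.01$. Then $\sigma=0$, $\beta=\mu$, and $u_1-1=0.01\,(1-2.0301\,\eta\mu)$. For $1/\beta\le\eta\le1/\alpha$, we get $D_0<D_1<0.06<\delta$. Thus $I_1=1$, and \eqref{eq:main} fails at $T=0$. So the cap is optimal up to a factor $8$. The choice $\eta=1/\alpha$ also refutes \cite[Theorem~4]{kim} for $h=1$, which would give $D_1=0$.
\end{example}

We next show that the indicator discards little. The condition on $D_0$ below follows from the one printed in \cite{kim} whenever $\lambda_1\ge1$.

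\begin{proposition}\label{prop:exit}
Let Assumptions~\ref{as:f} and~\ref{as:noise} hold, let $\eta_t=\eta\in(0,1/\alpha)$, and let $D_0^2\le\lambda_r/(100\kappa)=\frac34\delta^2$.
\begin{enumerate}
\item[(a)] We have $\mathbb P(I_{T+1}=0)\le600\,M(T+1)h^2\eta^2G^2/\delta^2$.
\item[(b)] Suppose that the two bounds in Assumption~\ref{as:noise} hold for each $j$, and not only in expectation. If $\sigma\le\alpha\delta/3$ and $\eta h^2G^2/\alpha\le\delta^2/400$, then $I_t=1$ for all $t$. In this case \eqref{eq:main} is exactly \eqref{eq:printed}.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Put $Q=h^2\eta^2\sum_{t\le T}I_t\sum_i\|g_t^i\|^2$ and $N=\max_{n\le T}|\sum_{t\le n}I_tN_t|$. Suppose that $\tau\le T+1$ is the first time with $I_\tau=0$. Each index $l$ occurs in \eqref{eq:drift} for at most $h-1$ values of $t$, so $\sum_{t\le\tau}MS_t\le(h-1)^2Q/h^2$. The first two terms on the right of \eqref{eq:step} sum to at most $\Phi_t+S_t/3$. Summing over $t<\tau$ gives $\Phi_\tau\le\frac34\delta^2+Q+N$. Therefore
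\[
\delta<\max_i\|\Delta_\tau^i\|\le D_\tau+\sqrt{MS_\tau}\le\sqrt{\tfrac34\delta^2+Q+N}+\sqrt Q .
\]
This forces $Q>\delta^2/400$ or $N>\delta^2/7$. We have $\E Q\le M(T+1)h^2\eta^2G^2$, and the martingale differences $I_tN_t$ have second moments at most $4\eta^2\delta^2G^2$. Markov's inequality and Doob's maximal inequality give the claim, with constant $400+196$.

(b) Suppose that $I_t=1$ and $\Phi_t\le\frac34\delta^2$, as holds for $t=0$. By \eqref{eq:step} and \eqref{eq:drift},
\[
\Phi_{t+1}\le(1-\eta\alpha)\Phi_t+\tfrac43h^2\eta^2G^2+2\eta\sigma\delta
\le(1-\eta\alpha)\Phi_t+\eta\alpha\big(\tfrac1{300}+\tfrac23\big)\delta^2\le\tfrac34\delta^2 .
\]
Each machine has moved at most $h\eta G\le\delta/20$ since the machines last agreed. Hence $\|\Delta_{t+1}^i\|\le D_{t+1}+\delta/10<\delta$, and $I_{t+1}=1$.
\end{proof}

The first term of \eqref{eq:main} falls to order $\eta$ after about $\log(1/\eta)/(\eta\alpha)$ iterations. Over that horizon, the exit probability in (a) is $O(\eta\log(1/\eta))$ as $\eta\to0$.

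\section{Conclusion and Future Work}

Measuring all machines against one optimal factor reduces the analysis of Local SFGD to one short lemma and a scalar recursion, with one further estimate when $h=1$. This gives the bound of \cite{kim} with its printed constants, in the local form in which it is true. For $h\ge2$, the leading error term of that bound does not improve with $M$. A natural next step is to combine Lemma~\ref{lem:descent} with the sharper disagreement estimates of \cite{woodworth} to obtain such an improvement.

\begin{thebibliography}{9}

\bibitem{kim} J.~L. Kim, M.~T. Toghani, C.~A. Uribe, and A.~Kyrillidis, ``Local stochastic factored gradient descent for distributed quantum state tomography,'' arXiv:2203.11579, 2022.

\bibitem{stich} S.~U. Stich, ``Local SGD converges fast and communicates little,'' arXiv:1805.09767, 2018.

\bibitem{bks} S.~Bhojanapalli, A.~Kyrillidis, and S.~Sanghavi, ``Dropping convexity for faster semi-definite optimization,'' in \emph{COLT}, 2016; arXiv:1509.03917.

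\bibitem{tu} S.~Tu, R.~Boczar, M.~Simchowitz, M.~Soltanolkotabi, and B.~Recht, ``Low-rank solutions of linear matrix equations via Procrustes flow,'' in \emph{ICML}, 2016; arXiv:1507.03566.

\bibitem{park} D.~Park, A.~Kyrillidis, C.~Caramanis, and S.~Sanghavi, ``Finding low-rank solutions via non-convex matrix factorization, efficiently and provably,'' arXiv:1606.03168, 2016.

\bibitem{woodworth} B.~Woodworth, K.~K. Patel, S.~U. Stich, Z.~Dai, B.~Bullins, H.~B. McMahan, O.~Shamir, and N.~Srebro, ``Is local SGD better than minibatch SGD?,'' in \emph{ICML}, 2020; arXiv:2002.07839.

\bibitem{nguyen} L.~Nguyen, P.~H. Nguyen, M.~van Dijk, P.~Richt\'arik, et al., ``SGD and Hogwild! Convergence without the bounded gradients assumption,'' in \emph{ICML}, 2018.

\bibitem{mert} P.~Mertikopoulos, N.~Hallak, A.~Kavis, and V.~Cevher, ``On the almost sure convergence of stochastic gradient descent in non-convex problems,'' in \emph{NeurIPS}, 2020; arXiv:2006.11144.

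\bibitem{ko} T.~Ko and X.~Li, ``A local convergence theory for the stochastic gradient descent method in non-convex optimization with non-isolated local minima,'' arXiv:2203.10973, 2022.

\end{thebibliography}

\end{document}
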